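# Estimating Values Takes Fewer Atoms than Acting: Tight Expected-Case Bounds on Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier and Dearden abstract a Markov decision process by discarding propositional atoms. We determine how many atoms any such method must keep when the starting world is uniformly random and the numbers of atoms and actions are unrestricted. Fix a discount factor $\beta$. Consider probabilistic STRIPS domains in which the reward and each action test boundedly many atoms, and each action has one aspect and at most $b\ge2$ outcomes in any world. Let $\kappa=\log b/\log(1/\beta)$. Acting with normalized expected loss $\varepsilon$ takes $\exp\Theta(\varepsilon^{-\kappa})$ atoms in the hardest domains. Estimating the optimal value to within $\varepsilon$ takes only $\exp\Theta(\varepsilon^{-\kappa/(\kappa+1)})$. With no limit on outcomes, no number of atoms suffices for acting, while $\exp\Theta(1/\varepsilon)$ are necessary and sufficient for estimating. We also find the rate for estimation when actions have many aspects and bounded fan-in. The upper bounds on estimation rest on a new approximation theorem for functions with fractional certificates.

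## 1 Introduction

A planner that is short of time can ignore part of its domain. Boutilier and Dearden [5] do this by selecting the atoms that matter most to utility, adding every atom that can influence them, and solving the Markov decision process (MDP) over the resulting set. Their Theorem 3 bounds the error of the abstract value function, and their Theorem 4 bounds the loss of the abstract policy. Both bounds hold at every world, and both are proportional to the same quantity, the utility span.

Their paper ends with several proposals: to analyze the expected case, to give less weight to unlikely or distant influences, and to use the abstract value function as an estimate in its own right. We ask how far these ideas can go. Suppose the starting world is uniformly random and we may keep any atoms we like. How many are needed for accuracy $\varepsilon$, regardless of the size of the domain?

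The answer is different for values and for policies. The table gives the logarithm of the number of atoms needed in the hardest domains. The discount factor $\beta$ and the integers $d,b\ge2$ are fixed, $\varepsilon$ tends to zero, and $\kappa=\log b/\log(1/\beta)$. Rewards lie in $[0,1]$ and depend on at most $d$ atoms.

| Actions | To estimate the value | To act |
|---|---|---|
| One aspect, $d$ atoms tested, $b$ outcomes | $\Theta(\varepsilon^{-\kappa/(\kappa+1)})$ | $\Theta(\varepsilon^{-\kappa})$ |
| One aspect, $d$ atoms tested, any number of outcomes | $\Theta(1/\varepsilon)$ | unbounded |

For $\beta=0.9$ and $b=2$, the exponents in the first row are about $0.87$ and $6.6$. For actions with many aspects and fan-in $d$, we show that the rate for estimation changes form at $\beta d=1$.

We know of no published expected-case bounds for this problem, but general results on functions of Boolean variables imply some. Value functions in the two classes above have bounded total influence. Real-valued versions of Friedgut's theorem [11] therefore give $\exp O(\varepsilon^{-2})$ atoms for root-mean-square error [10], and $\exp\widetilde O(\varepsilon^{-1})$ for mean absolute error [8]. Decision list compression [12, 16] gives $\exp O(\varepsilon^{-\kappa})$, which turns out to be tight for policies. Our exponent $\kappa/(\kappa+1)$ for values is smaller than all three, for every $\kappa$. Proving it is the main work of the paper.

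Section 2 defines the two quantities we study. Section 3 describes the representation and a running example. Section 4 constructs small abstractions, and Section 5 shows that their size is optimal up to a constant factor in the exponent.

## 2 Markov Decision Processes

The worlds are the truth assignments $W=\{0,1\}^n$ to $n$ atoms. There is a finite set of actions, a reward function $R:W\to[0,1]$, and a discount factor $0<\beta<1$. We normalize values to lie in $[0,1]$:
$$U_\pi(x)=(1-\beta)\,\mathbb E\Big[\sum_{t\ge0}\beta^tR(x_t)\ \Big|\ x_0=x,\ \pi\Big],\qquad U(x)=\max_\pi U_\pi(x).$$
A stationary deterministic policy attains $U$ at all worlds, and neither memory nor randomization can do better. Expectations and norms over worlds refer to the uniform distribution.

**Definition** Fix a class of domains.

- $K_{\rm val}(\varepsilon)$ is the least $k$ such that every domain in the class has a function $h$ of at most $k$ atoms with $\|U-h\|_2\le\varepsilon$.
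- $K_{\rm pol}(\varepsilon)$ is the least $k$ such that every domain in the class has a stationary deterministic policy $\pi$, depending on at most $k$ atoms, with $\mathbb E[U-U_\pi]\le\varepsilon$.

Either quantity is $\infty$ if no such $k$ exists.

Our lower bounds hold under weaker requirements. For values they apply to mean absolute error. For policies they apply to any randomized agent that sees the whole history of the chosen atoms.

Other approximation schemes, such as inexact abstraction [7] and approximate model reduction [6], bound the error in terms of the quality of a given clustering. They do not guarantee that a small good clustering exists, which is the question here.

## 3 Representation of MDPs

### 3.1 Actions and Utilities

We use the representation of [5], which extends that of Kushmerick, Hanks and Weld [14]. An *effect* is a consistent set of literals, of any size, that overwrites part of a world. An *aspect* is a set of mutually exclusive and exhaustive propositions, called *discriminants*, each with a list of effects and their probabilities. An action has one or more aspects. When it is executed, each aspect independently draws an effect from the list of its true discriminant. Lists that can be active together must mention disjoint sets of atoms.

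**Definition** The class $\mathcal P(d,b)$ contains the domains in which $R$ depends on at most $d$ atoms and every action satisfies the following conditions:

1. it has one aspect;
2. its discriminants together mention at most $d$ atoms;
3. each of its lists has at most $b$ entries.

In $\mathcal P(d,\infty)$ the third condition is dropped.

With several aspects, an action can test many atoms at once, so we bound the dependencies of each atom instead. The *parents* of an atom $P$ under an action are the atoms in the discriminants whose lists mention $P$. We also count $P$ as its own parent, unless the action always overwrites it.

**Definition** The class $\mathcal F(d)$, of domains with *fan-in* $d$, contains those in which $R$ depends on at most $d$ atoms and each atom has at most $d$ parents under each action. The numbers of aspects and outcomes are unrestricted.

### 3.2 An Example

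A buyer chooses one crate from a warehouse. An inspector then examines a random item in it, and the buyer is paid if that item is sound.

Fix $T\ge1$, and let $M=b^T$ and $N=2^{M+1}$. There are $N$ crates, each with $M$ items indexed by the leaves of a complete $b$-ary tree of depth $T$. The *data atom* $X_{j,i}$ says that item $i$ of crate $j$ is sound. The *control atoms* are $\mathit{On}$, $G$, a token $Z_{j,v}$ for each crate and tree node, and a receipt $Y_{j,i}$ for each item. The reward is 1 if $\mathit{On}\wedge G$ holds, and 0 otherwise. Each action below does nothing when its condition fails.

| Action | Condition | Effect |
|---|---|---|
| Choose$_j$ | $\neg\mathit{On}$ | Make $\mathit{On}$ and $Z_{j,\rm root}$ true, and all other control atoms false |
| Down$_{j,v}$ ($v$ internal) | $Z_{j,v}$ | Move the token from $v$ to a uniformly random child |
| Read$_{j,i}$ | $\mathit{On}\wedge X_{j,i}$ | Make $Y_{j,i}$ true |
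| Claim$_{j,i}$ | $Z_{j,i}\wedge Y_{j,i}$ | Make $G$ true |

This *inspection domain* belongs to $\mathcal P(2,b)$. Let $s_j$ be the fraction of sound items in crate $j$, and call the crate *perfect* if $s_j=1$.

Suppose $\mathit{On}$ is initially false. To earn any reward, the agent must choose a crate, and it cannot revise this choice. It then needs $T$ Down actions, a Read and a Claim. The path of the token is uniformly random, so the agent succeeds with probability at most $s_j$. Performing these actions in order attains that probability. Hence
$$U(x)=\beta^{T+3}\max_j s_j\qquad\text{when $\mathit{On}$ is false in }x.\tag{1}$$

The relevance rule of [5] keeps every atom of this domain once it keeps $G$.

## 4 Generating Small Abstractions

We replace the all-or-nothing notion of relevance with a weighted one that depends on the world. We first bound the total weight, and then show that small weight at each world yields one small set of atoms that works on average.

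### 4.1 Weighted Relevance

Let $\Delta(x,y)$ be the set of atoms on which worlds $x$ and $y$ differ.

**Definition** A function $f:W\to[0,1]$ has *certificates of weight $m$ for drop $\sigma$* if for every $x$ there are numbers $v_i(x)\ge0$ with $\sum_i v_i(x)\le m$ such that, for every $y$,
$$f(y)<f(x)-\sigma\quad\Longrightarrow\quad\sum_{i\in\Delta(x,y)}v_i(x)\ge1 .$$

This is a one-sided, real-valued version of the fractional certificates used in query complexity [1, 18]. For $\sigma\ge1$, weight zero suffices.

The next two proofs use the same coupling. Draw an effect independently from every list at every time. Run a stationary deterministic optimal policy from $x$, obtaining actions $a_0,a_1,\dots$. Execute the same actions from $y$, with the same draws. Since $a_t$ depends only on earlier draws, the second run is a legitimate way to control the process from $y$. Its expected normalized return is therefore at most $U(y)$.

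**Proposition 1** *Let $0<\sigma<1$. In $\mathcal P(d,\infty)$, the function $U$ has certificates of weight $\frac{2d}{1-\beta}\,\sigma^{-1}$ for drop $\sigma$. In $\mathcal P(d,b)$ with $b\ge2$, it has certificates of weight $\frac{4db}{1-\beta}\,\sigma^{-\kappa/(\kappa+1)}$.*

*Proof.* Let $E_t$ consist of the atoms tested by $a_t$ and the atoms on which $R$ depends. Then $|E_t|\le2d$. Define
$$u_i=\sum_{t\ge0}\beta^t\Pr(i\in E_t),\qquad v_i=\min(1,u_i/\sigma).$$
These numbers depend on $x$ but not on $y$.

Let $\tau$ be the first time at which $E_t$ meets $\Delta=\Delta(x,y)$. Before time $\tau$, the two runs differ only inside $\Delta$, receive the same rewards, and apply the same effects. Hence
$$U(x)-U(y)\le\mathbb E\beta^\tau\le\sum_{i\in\Delta}u_i .$$
If the left side exceeds $\sigma$, then $\sum_{i\in\Delta}v_i\ge1$. The first claim follows from $\sum_iu_i\le2d/(1-\beta)$.

With at most $b$ outcomes per list, $E_t$ takes at most $b^t$ values. So at most $2db^T$ atoms can occur in $E_0,\dots,E_{T-1}$. Bounding their weights by 1 gives
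$$\sum_iv_i\le2db^T+\frac{2d\,\beta^T}{(1-\beta)\sigma}.$$
Take the least $T$ with $(\beta/b)^T\le\sigma$. Then $\beta^T/\sigma\le b^T\le b\,\sigma^{-\kappa/(\kappa+1)}$, which proves the second claim. ∎

For fan-in $d\ge2$, put $\eta=\log d/\log(1/\beta)$ and
$$\Phi(\sigma)=\begin{cases}\sigma^{-1}&\text{if }\beta d<1,\\ \sigma^{-1}\log(2/\sigma)&\text{if }\beta d=1,\\ \sigma^{-\eta}&\text{if }\beta d>1.\end{cases}$$

**Proposition 2** *In $\mathcal F(d)$, for $0<\sigma<1$, the function $U$ has certificates of weight $O(\Phi(\sigma))$ for drop $\sigma$. The constant depends only on $\beta$ and $d$.*

*Proof.* Fix the actions and draws, and trace parents backwards from the reward at time $t$. That reward depends on a set $E_t$ of at most $d^{t+1}$ atoms of the starting world. Take the least $T$ with $\beta^T\le\sigma/2$. The coupling gives
$$U(x)-U(y)\le\frac\sigma2+\sum_{t<T}\beta^t\Pr\big(E_t\cap\Delta(x,y)\ne\emptyset\big).$$
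Thus $v_i=\frac2\sigma\sum_{t<T}\beta^t\Pr(i\in E_t)$ is a certificate. Its weight is at most $\frac{2d}\sigma\sum_{t<T}(\beta d)^t$, which is $O(\Phi(\sigma))$ in each of the three cases. ∎

### 4.2 Abstract Value Functions

Write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. We will show that small certificates force most of the Fourier weight of $f$ onto small sets $S$.

The closest earlier result is due to Feldman and Vondrák [9]. They show that a maximum of nonnegative linear functions, with range in $[0,1]$, is within $\varepsilon$ of a polynomial of degree $O(1/\varepsilon)$ in the 2-norm. Such a function has certificates of weight $1/\sigma$ for drop $\sigma$, so their bound is a special case of Theorem 4 below. We need two things that it does not provide. Value functions need not be monotone, and in $\mathcal P(d,b)$ we need degree $o(1/\varepsilon)$.

A *decision list of width $w$* is a sequence of rules. Each rule has a *term*, which is a conjunction of at most $w$ literals, and a real value. The list returns the value of the first satisfied term, and it includes an empty term as a default. A *$p$-random restriction* independently leaves each atom free with probability $p$, and otherwise gives it a uniformly random value.

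The following is a weak form of Håstad's switching lemma [13]. Since we need it for real-valued lists, we include the encoding proof, which is due to Razborov (see [3]).

**Lemma 3** *Let $g$ be a decision list of width $r-1$. After a $p$-random restriction, $g$ has degree less than $r^2$, except with probability at most $(3^rp)^r$.*

*Proof.* We may assume $p\le1/3$. Given a restriction $z$, evaluate $g$ as follows. Find the first term that is not yet falsified. If it has no free atom, stop. Otherwise query all its free atoms, which we call one *stage*, and repeat. If every branch has fewer than $r$ stages, this decision tree has depth less than $r^2$, and so the degree is less than $r^2$.

Otherwise, fix a branch with at least $r$ stages. For $s\le r$, let $C_s$ be the term at stage $s$. Let $\alpha_s$ be the answers to its queries, and let $\alpha'_s$ be the assignment to the same atoms that satisfies $C_s$. Encode $z$ by the restriction $z'=z\alpha'_1\cdots\alpha'_r$ together with some advice. For each position in each $C_s$, the advice says either that it was not queried at stage $s$, or what the answer was. There are at most $3^{(r-1)r}$ advice strings.

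This encoding is injective. The first term not falsified by $z'$ is $C_1$, and the advice then identifies $\alpha_1$. After we replace $\alpha'_1$ by $\alpha_1$, the first term not falsified is $C_2$. Continuing in this way recovers all the queried atoms, and hence $z$.

Finally, $z'$ fixes at least $r$ more atoms than $z$. So $\Pr(z)\le\big(\frac{2p}{1-p}\big)^r\Pr(z')\le(3p)^r\Pr(z')$. Summing over encodings proves the lemma. ∎

**Theorem 4** *For every $\gamma>0$ there is a constant $C$ with the following property. Let $m\ge1$, $0<\varepsilon<1$ and $f:W\to[0,1]$. Suppose that, for every $\lambda\ge1$, the function $f$ has certificates of weight $m/\lambda$ for drop $\varepsilon\lambda^\gamma$. Then:*

*(a) $\sum_{|S|\ge Cm}\hat f(S)^2\le C\varepsilon^2$;*

*(b) some function $h$ of at most $2^{Cm}\varepsilon^{-4}$ atoms satisfies $\|f-h\|_2\le C\varepsilon$.*

The proof restricts $f$ twice. The first restriction makes $f$ close to a decision list of constant width, and the second makes that list a polynomial of constant degree. A step like the first appears in the work of Aaronson, Ingram and Kretschmer on quantum verifiers [2]. Any one way of splitting the restriction would cost a logarithmic factor in the degree. We avoid this by trying all scales together and keeping the most accurate one that succeeds.

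*Proof of (a).* At the cost of doubling $m$, assume $m=2^J$. Let $r=\max(4,\lceil8\gamma\rceil)$. Choose a uniform world $x$. Independently, give each atom a uniform label in $[0,1]$. For $0\le j\le J$, let $F_j$ be the set of atoms with label at most $2^j/m$, and let $Q_j$ be the subcube of worlds that agree with $x$ outside $F_j$. Thus $Q_0\subseteq\dots\subseteq Q_J$.

*Step 1: an approximation at each scale.* For $y\in Q_j$, define
$$g_j(y)=\max_{A\subseteq F_j,\ |A|<r}\ \min\{f(z):z\in Q_j,\ z\text{ agrees with }y\text{ on }A\}.$$
Then $g_j\le f$ on $Q_j$. Moreover, $g_j$ is a decision list of width $r-1$ on $Q_j$. To see this, label each term with the minimum of $f$ on its subcube, and sort the terms by decreasing label. Let $g_{J+1}$ be the constant $\min f$, and put $D_j=f(x)-g_j(x)\ge0$.

*Step 2: its accuracy.* Let $j\le J$ and $\lambda\ge1$. Fix $x$ and its certificate $v$ for drop $\varepsilon\lambda^\gamma$. Suppose $D_j>\varepsilon\lambda^\gamma$. Then for each $A\subseteq F_j$ with $|A|<r$, some change confined to $F_j\setminus A$ lowers $f$ by more than $\varepsilon\lambda^\gamma$. Hence $\sum_{i\in F_j\setminus A}v_i\ge1$ for all such $A$. Applying this $r$ times, innermost sum first, gives
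$$\sum_{\substack{i_1,\dots,i_r\in F_j\\ \text{distinct}}}v_{i_1}\cdots v_{i_r}\ge1,$$
where the tuples are ordered. The set $F_j$ is independent of $x$, so this sum has expectation at most $\big(\frac{2^j}m\cdot\frac m\lambda\big)^r$. By Markov's inequality,
$$\Pr(D_j>\varepsilon\lambda^\gamma)\le(2^j/\lambda)^r.$$
For $s\ge1$, take $\lambda=2^js^{1/(4\gamma)}$. Since $r\ge8\gamma$, we get $\Pr(D_j^4>s\,\varepsilon^42^{4\gamma j})\le s^{-2}$. Integrating over $s$ gives
$$\mathbb ED_j^4\le2\varepsilon^42^{4\gamma j}.\tag{2}$$
This also holds for $j=J+1$. With $\lambda=2m$ the certificates have weight at most $1/2$, so $f$ cannot drop by more than $\varepsilon(2m)^\gamma$ anywhere.

*Step 3: choosing a scale.* Call $j$ *good* if the restriction of $g_j$ to $Q_0$ has degree less than $r^2$. The index $J+1$ is always good. Let $j^*$ be the least good index.

Given $Q_j$, the subcube $Q_0$ is a $2^{-j}$-random restriction of it. By Lemma 3, $j$ fails to be good with probability at most $(3^r2^{-j})^r$. If $j^*=j\ge1$, then $j-1$ is not good. Therefore
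$$\Pr(j^*=j)\le(2\cdot3^r)^r\,2^{-jr},$$
and this holds trivially for $j=0$. The Cauchy–Schwarz inequality and (2) give
$$\mathbb ED_{j^*}^2\le\sum_j\big(\mathbb ED_j^4\big)^{1/2}\Pr(j^*=j)^{1/2}\le\sqrt2\,(2\cdot3^r)^{r/2}\varepsilon^2\sum_{j\ge0}2^{(2\gamma-r/2)j}.$$
The last sum is at most 2, because $2\gamma-r/2\le-r/4\le-1$. Thus $\mathbb ED_{j^*}^2\le C_1\varepsilon^2$, where $C_1$ depends only on $\gamma$.

*Step 4: undoing the restriction.* We follow Linial, Mansour and Nisan [15]. Condition on the labels and on the values of $x$ outside $F_0$. This determines $j^*$ and $g_{j^*}$, and leaves $x$ uniform on $Q_0$. Since $g_{j^*}$ has degree less than $r^2$ there, the conditional mean of $D_{j^*}^2$ is at least the Fourier weight of $f|_{Q_0}$ in degrees $r^2$ and above. Averaging and applying Parseval's identity gives
$$\sum_S\hat f(S)^2\,\Pr\big(|S\cap F_0|\ge r^2\big)\le C_1\varepsilon^2.$$
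If $|S|\ge4r^2m$, then $|S\cap F_0|$ is binomial with mean at least $4r^2$. By Chebyshev's inequality it is at least $r^2$ with probability at least $1/2$. This proves (a).

*Proof of (b).* We smooth $f$ and then apply Friedgut's argument [11]. Let $v(x)$ be the certificates for $\lambda=1$, and define
$$\tilde f(y)=\max\Big\{0,\ \max_x\Big(f(x)-\varepsilon-\sum_{i\in\Delta(x,y)}v_i(x)\Big)\Big\}.$$
Taking $x=y$ shows that $\tilde f\ge f-\varepsilon$. We also have $\tilde f\le f$. Indeed, if the sum is less than 1 then $f(y)\ge f(x)-\varepsilon$, and otherwise the inner expression is negative. By (a), there is an integer $\ell=O(m)$ such that $\tilde f$ has Fourier weight $O(\varepsilon^2)$ in degrees above $\ell$.

Let $y^i$ be $y$ with atom $i$ flipped. Put $L_i(y)=(\tilde f(y)-\tilde f(y^i))/2$ and $I_i=\mathbb E|L_i|$. If $\tilde f(y)>0$ and the maximum is attained at $x$, then $\tilde f(y)-\tilde f(y^i)\le v_i(x)$. So $\sum_i\max(0,\tilde f(y)-\tilde f(y^i))\le m$ at every $y$. Taking expectations gives $\sum_iI_i\le m$.

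The hypercontractive inequality [17, Chapter 9] states that every real function $L$ on $W$ satisfies
$$\sum_{|S|\le\ell}\hat L(S)^2\le3^\ell\|L\|_{4/3}^2 .$$
The function $L_i$ consists of exactly those Fourier terms of $\tilde f$ that contain $i$. Since $|L_i|\le1$, we have $\|L_i\|_{4/3}^2\le I_i^{3/2}$.

Let $\theta=\varepsilon^4/(9^\ell m^2)$ and $\mathcal R=\{i:I_i\ge\theta\}$. Then $|\mathcal R|\le m^39^\ell\varepsilon^{-4}$. The Fourier weight of $\tilde f$ on sets of size at most $\ell$ that are not contained in $\mathcal R$ is at most
$$3^\ell\sum_{i\notin\mathcal R}I_i^{3/2}\le3^\ell\theta^{1/2}m=\varepsilon^2.$$
Let $h$ be the sum of the Fourier terms of $\tilde f$ on subsets of $\mathcal R$. Then $\|f-h\|_2=O(\varepsilon)$. ∎

### 4.3 Abstract Policies

For policies we delete actions until the remaining ones test few atoms. The tool is a theorem of Lovett, Wu and Zhang [16, Theorem 1.1], which sharpens one of Gopalan, Meka and Reingold [12]. It states that every decision list of width $w$ has a sublist of $\big(2+\frac1w\log\frac1\delta\big)^{O(w)}$ rules that agrees with it on all but a $\delta$ fraction of inputs.

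**Proposition 5** *For $\mathcal P(d,b)$ with $\beta$, $d$ and $b\ge2$ fixed, $\log K_{\rm pol}(\varepsilon)=O(\varepsilon^{-\kappa})$.*

*Proof.* For a nonempty set $B$ of actions, let $U^B$ be the optimal value using only $B$. Let $\mathcal R(B)$ consist of the atoms tested by $B$ and those on which $R$ depends. Under $B$, the projection onto $\mathcal R(B)$ is an MDP with exactly the original rewards. In the terms of [5], its utility span is zero. So $U^B$ depends only on $\mathcal R(B)$, and it is attained by a stationary deterministic policy that also depends only on $\mathcal R(B)$.

Take the least $T$ with $\beta^T\le\varepsilon/2$. Let $B_x$ be the set of actions that a fixed optimal policy can use in its first $T$ steps from $x$. Then $|B_x|<b^T$ and $U^{B_x}(x)\ge U(x)-\varepsilon/2$.

Form one rule for each world $x$. Its term is the restriction of $x$ to $\mathcal R(B_x)$, and its value is $U^{B_x}(x)$. Sort the rules by decreasing value and append a default value of 0. This list has width at most $w=db^T=O(\varepsilon^{-\kappa})$, and it is everywhere at least $U-\varepsilon/2$.

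Compress the list with $\delta=\varepsilon/2$. Since $\log(1/\delta)=O(w)$, only $2^{O(w)}$ rules remain. Let $B$ be the union of their sets $B_x$, or any single action if only the default remains. If the rule for $x$ applies at $y$, its value equals $U^{B_x}(y)\le U^B(y)$. Hence $\mathbb EU^B\ge\mathbb EU-\varepsilon$, and $|\mathcal R(B)|=2^{O(w)}$. ∎

## 5 The Limits of Abstraction

### 5.1 Two Lower Bounds

The inspection domain shows why estimating and acting differ. The best crate is almost always nearly perfect, so the optimal value can be predicted well without examining any crate. An agent that wants to earn this value must find such a crate.

The remaining uncertainty about the value is whether some crate is exactly perfect. This event is the tribes function of Ben-Or and Linial [4]. Feldman and Vondrák [10] use the same device for maxima of linear functions.

**Proposition 6** *Consider a domain with an atom $\mathit{On}$ and $2^{M+1}$ crates of $M$ data atoms each. Suppose there are numbers $u$ and $g>0$ such that, whenever $\mathit{On}$ is false, $U=u$ if some crate is perfect and $U\le u-g$ otherwise. Then every function $h$ of at most $2^{M-1}$ atoms has $\mathbb E|U-h|\ge g/64$.*

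*Proof.* Call a crate *touched* if it contains one of the atoms of $h$. With probability at least $1/4$, the atom $\mathit{On}$ is false and no touched crate is perfect. Condition on any such assignment to all atoms outside the untouched crates. This fixes $h$.

There are between $2^M$ and $2^{M+1}$ untouched crates. One of them is perfect with probability at least $1-e^{-1}$. None is perfect with probability at least $(1-2^{-M})^{2^{M+1}}\ge1/16$. The values of $U$ in these two events differ by at least $g$, so the conditional mean of $|U-h|$ is at least $g/16$. ∎

**Proposition 7** *In the inspection domain, a policy that observes only a fixed set of at most $e^{M/32}/16$ atoms has expected loss at least $\beta^{T+3}/16$. This holds even if it uses memory and randomization.*

*Proof.* Condition on $\mathit{On}$ being false. A perfect crate exists with probability at least $1-e^{-2}>13/16$. By (1), the mean optimal value is at least $\frac{13}{16}\beta^{T+3}$.

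Call a crate touched if the policy observes one of its data atoms. Until the first Choose action, no transition depends on the data. So the policy's choice is independent of the contents of the untouched crates, each of which has mean soundness $1/2$.

By Hoeffding's inequality, $\Pr(s_j>5/8)\le e^{-M/32}$ for each $j$. The probability that some touched crate exceeds $5/8$ is therefore at most $1/16$. So the chosen crate has mean soundness at most $11/16$, and the policy has mean value at most $\frac{11}{16}\beta^{T+3}$.

The conditional loss is thus at least $\beta^{T+3}/8$. The conditioning event has probability $1/2$, and the loss is nonnegative at all other worlds. ∎

### 5.2 The Exact Rates

In the following statements, $0<\beta<1$ and the integers $d,b\ge2$ are fixed, and $\varepsilon\to0$.

**Theorem 8** *For $\mathcal P(d,b)$, with $\kappa=\log b/\log(1/\beta)$,*
$$\log K_{\rm val}(\varepsilon)=\Theta\big(\varepsilon^{-\kappa/(\kappa+1)}\big),\qquad\log K_{\rm pol}(\varepsilon)=\Theta\big(\varepsilon^{-\kappa}\big).$$
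*For $\mathcal P(d,\infty)$, we have $\log K_{\rm val}(\varepsilon)=\Theta(1/\varepsilon)$, and $K_{\rm pol}(\varepsilon)=\infty$ whenever $\varepsilon<\beta^4/16$.*

*Proof.* By Proposition 1, the function $U$ satisfies the hypothesis of Theorem 4 with $m=O(\varepsilon^{-1/\gamma})$. Here $\gamma=(\kappa+1)/\kappa$ for $\mathcal P(d,b)$, and $\gamma=1$ for $\mathcal P(d,\infty)$. Rescaling $\varepsilon$ by a constant gives both upper bounds on $K_{\rm val}$. Proposition 5 gives the upper bound on $K_{\rm pol}$.

By (1), the inspection domain satisfies Proposition 6 with $g=\beta^{T+3}/M=\beta^3(\beta/b)^T$. Take the largest $T$ with $g>64\varepsilon$. Then $K_{\rm val}(\varepsilon)>2^{M-1}$, where $M=b^T=\Omega(\varepsilon^{-\kappa/(\kappa+1)})$.

For policies, take the largest $T$ with $\beta^{T+3}>16\varepsilon$. Proposition 7 gives $K_{\rm pol}(\varepsilon)>e^{M/32}/16$, where $M=\Omega(\varepsilon^{-\kappa})$.

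For $\mathcal P(d,\infty)$, take $T=1$ and $b=M$. Proposition 6 applies with $g=\beta^4/M$, so we may take $M=\Omega(1/\varepsilon)$. Proposition 7 gives loss at least $\beta^4/16$ for arbitrarily large $M$. ∎

The two tasks also depend differently on the horizon $1/(1-\beta)$. Fix $\varepsilon<1/32$ and let $\beta\to1$. Theorem 4 with $\gamma=1$ gives $\log K_{\rm val}(\varepsilon)=O\big(d/((1-\beta)\varepsilon)\big)$, with an absolute constant. In Proposition 7, take $b=2$ and the largest $T$ with $\beta^{T+3}\ge1/2$. This gives $\log K_{\rm pol}(\varepsilon)\ge2^{\Omega(1/(1-\beta))}$. So the number of atoms needed to estimate is at most singly exponential in the horizon, while the number needed to act is at least doubly exponential.

It remains to treat actions with many aspects.

**Theorem 9** *For $\mathcal F(d)$,*
$$\log K_{\rm val}(\varepsilon)=\begin{cases}\Theta(\varepsilon^{-1})&\text{if }\beta d<1,\\ \Theta(\varepsilon^{-1}\log(1/\varepsilon))&\text{if }\beta d=1,\\ \Theta(\varepsilon^{-\log d/\log(1/\beta)})&\text{if }\beta d>1.\end{cases}$$

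*Proof.* Let $\gamma=1$ if $\beta d\le1$, and $\gamma=1/\eta$ otherwise. Then $\Phi(\varepsilon\lambda^\gamma)\le\Phi(\varepsilon)/\lambda$ whenever $\lambda\ge1$ and $\varepsilon\lambda^\gamma<1$. Proposition 2 and Theorem 4 give the upper bound.

For the lower bound, we let the inspector examine larger and larger samples. Take $M=d^T$ and $2^{M+1}$ crates, with items indexed by the leaves of a complete $d$-ary tree. The control atoms are $\mathit{On}$, $G$, and two atoms $Y_v,Z_v$ for each node $v$. The reward is the indicator of $\mathit{On}\wedge G$. There are two kinds of action, and all right-hand sides below refer to the world before the action.

- Choose$_j$ sets $Y_i:=X_{j,i}\wedge\neg\mathit{On}$ at each leaf $i$. It makes $\mathit{On}$ true, and makes $G$ and all other $Y_v$ false. It also picks a uniformly random leaf, and makes $Z_v$ true exactly on the path from that leaf to the root.
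- Show$_v$ sets $G:=Y_v\wedge Z_v$. It makes $Y$ false at each leaf, and sets $Y$ at each internal node to the conjunction of $Y$ over its children.

The random path is one aspect, and each other assignment is an aspect of its own. The domain has fan-in $d$.

Suppose $\mathit{On}$ is initially false. No reward is earned before a crate is chosen, and a second Choose ends all reward. After Choose$_j$ and $t$ Show actions, $Y_v$ is true exactly when $v$ has height $t$ and all items of crate $j$ below $v$ are sound. Let $q_t(j)$ be the fraction of nodes at height $t$ with this property. The best the agent can do is to choose at once and then show the nodes of the marked path in order. Hence
$$U=\max_j\ (1-\beta)\sum_{t=0}^T\beta^{t+2}q_t(j).$$
A perfect crate has $q_t(j)=1$ for all $t$. Any other crate has $q_t(j)\le1-d^t/M$. So Proposition 6 applies with
$$g=\frac{(1-\beta)\beta^2}{M}\sum_{t=0}^T(\beta d)^t.$$
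In the three cases, $g$ is respectively $\Omega(1/M)$, $\Omega((\log M)/M)$ and $\Omega(M^{-1/\eta})$. Let $M$ be the largest power of $d$ below $c\,\Phi(\varepsilon)$, for a sufficiently small constant $c>0$. Then $g>64\varepsilon$ for small $\varepsilon$, and so $K_{\rm val}(\varepsilon)>2^{M-1}$. ∎

## 6 Concluding Remarks

We have determined, up to a constant factor in the exponent, how many atoms an abstraction must keep under a uniformly random start. The answer covers both values and policies for single-aspect actions that test boundedly many atoms, and it covers values for actions of bounded fan-in.

The results mark a limit on the approach of [5]. There, one abstract value function is close both to the optimal value and to the value of its own policy. A function within $\varepsilon$ of both implies a policy with loss at most $2\varepsilon$. Any method with this property is therefore subject to the policy lower bound, however it selects its atoms. To reach the smaller exponent, an estimate must predict rewards that no policy over its atoms can collect.

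Several questions remain. Our upper bounds show that small abstractions exist, and do not address the time needed to find them. They also concern the starting distribution only. A search procedure evaluates worlds selected by its own actions, and the estimate need not be accurate on those. Finally, the estimates of Theorem 4 may err in either direction. It would be useful to know the exact rate for estimates that never fall below the optimal value, since these are the ones that serve as admissible heuristics.
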